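# A short NP-completeness proof for the board packing problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the board packing problem, rectangles are bought and placed on a board, possibly overlapping, in order to collect the gains of the cells they cover. Abraham, Dosa, Hvattum, Olaj and Tuza proved that the decision version with unit costs is NP-complete for 2 × 2 and 3 × 3 rectangles with gains in {0, 1}, and for 2 × 3 and 3 × 2 rectangles with gains in {−1, 0, 1}. We derive all these cases from one short reduction from satisfiability. Each variable is a row of ones, each clause is a column of ones, and each occurrence of a literal shifts a single entry by one position. The only result assumed is the NP-completeness of 3-SAT. The proof works with gains in {0, 1} for every fixed rectangle size h × w with h, w ≥ 2.

**Keywords:** Combinatorial optimization; Board packing; Covering; NP-completeness

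## 1. Introduction

Consider a board of $m$ rows and $n$ columns with an integer gain in each cell, and a supply of rectangles, each having a height, a width and a cost. Any of the rectangles may be bought and laid on the board along the grid lines, without rotation. Overlaps are permitted, but a cell pays its gain only once. The *board packing problem* (BoPP) of Abraham, Dosa, Hvattum, Olaj, & Tuza (2023) asks for the largest profit, that is, the collected gain minus the total cost.

The main theorem of Abraham et al. (2023) says that BoPP is hard already for small identical rectangles of unit cost. Its proof represents variables by closed trajectories, which are routed past the clauses subject to parity conditions. The 2 × 2 case also uses a particular reduction to Max-2-SAT, an alternating order of visits to the clauses, and an exchange argument for trajectories that are covered inconsistently. Our aim is to prove the whole theorem without these tools.

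One line of earlier work concerns covering points by identical squares. Fowler, Paterson, & Tanimoto (1981) proved this problem NP-complete, reducing from 3-SAT by means of closed wires, crossovers and clause configurations. Megiddo & Supowit (1984) gave a reduction of the same kind for the rectilinear $p$-center problem. On a 0–1 board with unit costs, maximizing the profit amounts to covering the ones with the fewest rectangles; see (1) below. The hardness of board packing with squares therefore goes back in substance to Fowler et al. (1981).

A second line avoids crossovers by starting from a planar problem. Feder & Greene (1988) used planar vertex cover for geometric clustering, and Ahn et al. (2011) used planar 3-SAT for covering points by disjoint squares. In such proofs the crossings are dealt with in the hardness proof of the planar problem. One must still draw the graph and fit chains of points along its edges.

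The closest in technique is the work of Abrahamsen & Stade (2026) on packing and covering simple polygons with 2 × 2 squares, where the absence of holes is a difficulty that we do not face. Three features of our proof appear there:

- Squares are counted by the cells of one parity class. Their *reference centers* are our *anchors*.
- The horizontal and vertical positions of a square are independent, so rows and columns can cross freely.
- Variables are rows, and the columns serving positive clauses all lie on one side of those serving negative clauses.

Related devices occur in two recent papers. Ishibashi, Yoshinaka, & Shinohara (2026) evaluate a clause along a vertical strip of squares in a hardness proof for Tetris. Cloutier et al. (2026), who cover grid edges by boundaries of rectangles, use a straight wire as a variable and reach larger rectangles by stretching the grid.

The step that we have not seen elsewhere is to let the crossing itself connect a variable to a clause, by shifting one cell next to it. Nothing then has to be routed, and the board is read directly from the signed incidence matrix of the formula. Table 1 compares the constructions.

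**Table 1.** Ingredients of hardness proofs for board packing and related square covering problems.

| Reference | Reduction from | Planar drawing | Construction |
|---|---|---|---|
| Fowler et al. (1981); Megiddo & Supowit (1984) | 3-SAT | | closed wires, crossovers, clause configurations |
| Feder & Greene (1988) | planar vertex cover | X | chains of prescribed parity along the edges |
| Ahn et al. (2011) | planar 3-SAT | X | variable gadgets, clause gadgets, connecting chains |
| Abraham et al. (2023), 2 × 2 case | 3-SAT via Max-2-SAT | | closed trajectories, crossings, clause cells, parity switches, sign alternation |
| Abrahamsen & Stade (2026) | monotone planar 3-SAT | X | variable components, implication gadgets, OR gadgets |
| This paper | 3-SAT | | rows and columns, one shifted cell per occurrence of a literal |

Section 2 states and proves the theorem, and Section 3 contains closing remarks.

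## 2. NP-completeness of Board Packing

Fix positive integers $h,w$ and a finite set $S$ of integers. A *box* is the set of cells in $h$ consecutive rows and $w$ consecutive columns of the board. We keep the problem names of Abraham et al. (2023).

> **BoardPacking**$(h,w;S)$
>
> *Input:* An $m\times n$ matrix of gains belonging to $S$, and an integer $g$.
>
> *Question:* Can a profit of $g$ or more be made with at most $mn$ boxes, if every box costs 1?

The case $S=\{0,1\}$ is denoted by $\mathrm{BBP}(h,w)$, and the case $S=\{-1,0,1\}$ by $\mathrm{ABP}(h,w)$.

The following statement contains all cases of Theorem 1 of Abraham et al. (2023). We put the 2 × 2 case first, since the others will be deduced from it.

**Theorem 1.** *Each decision problem below is NP-complete, and the corresponding profit maximization problem is NP-hard:*

*(i)* $\mathrm{BBP}(2,2)$;

*(ii)* $\mathrm{BBP}(h,w)$ *for any fixed $h,w\ge 2$, in particular* $\mathrm{BBP}(3,3)$;

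*(iii)* $\mathrm{ABP}(h,w)$ *for any fixed $h,w\ge 2$, in particular* $\mathrm{ABP}(2,3)$ *and* $\mathrm{ABP}(3,2)$.

A list of at most $mn$ boxes is a certificate, so these problems are in NP. The maximum profit determines the answer to the decision problem, so it suffices to prove the decision problems NP-hard.

Consider a 0–1 board with at least $h$ rows and $w$ columns. Let $P$ be the set of its *1-cells*, the cells of gain 1, and let $\tau_{h,w}(P)$ be the least number of boxes covering $P$. Then

$$
\text{maximum profit}=|P|-\tau_{h,w}(P). \tag{1}
$$

Indeed, if $t$ boxes miss $u$ of the 1-cells, their profit is $|P|-(t+u)$. Here $t+u\ge\tau_{h,w}(P)$, because $u$ further boxes complete a cover. A minimum cover attains equality and has at most $|P|\le mn$ boxes.

**Proof of (i).** We reduce from the satisfiability of formulas

$$
\Phi=c_1\wedge\dots\wedge c_p
$$

over variables $x_1,\dots,x_q$ in which each clause has only positive or only negative literals, and *the positive clauses come first*. This is monotone satisfiability (Gold, 1978). To put a 3-SAT formula into this form, take a new variable $x'$ for each variable $x$, replace every occurrence of $\neg x$ by $x'$, and then append the clauses $\neg x\vee\neg x'$. A satisfying assignment of the old formula extends to the new one by $x'=\neg x$. Conversely, in a satisfying assignment of the new formula $x'$ implies $\neg x$, so the old formula is satisfied too.

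*The board.* Let

$$
s_{ij}=\begin{cases}+1&\text{if } x_i \text{ is a literal of } c_j,\\ -1&\text{if } \neg x_i \text{ is a literal of } c_j,\\ 0&\text{otherwise.}\end{cases}
$$

The board has $4q+1$ rows and $4p+3$ columns. We write $(a,b)$ for the cell in row $a$ from the top and column $b$ from the left. The set $P$ of 1-cells is the union of the following sets (see Fig. 1).

- For each variable $x_i$, the set $H_i$ consists of the cells $(4i,b)$ with $2\le b\le 4p+2$.
- For each clause $c_j$, the set $V_j$ consists of the cells $(a,4j)$ with $3\le a\le 4q+1$, except that for each $i=1,\dots,q$ the cell $(4i+1,4j)$ is replaced by
$$z_{ij}=(4i+1,\;4j+s_{ij}).$$

```
row
  3    . . . * . . . * . . .      . . . b . . . d . . .
  4    . # * # * # * # * # .      . A b B c C d D e E .
  5    . . . . * . * . . . .      . . . . c . g . . . .
  6    . . . # . . . # . . .      . . . F . . . G . . .
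  7    . . . * . . . * . . .      . . . f . . . k . . .
  8    . # * # * # * # * # .      . H h I i J j K k L .
  9    . . . . * . . * . . .      . . . . i . . n . . .
 10    . . . # . . . # . . .      . . . M . . . N . . .
 11    . . . * . . . * . . .      . . . m . . . r . . .
 12    . # * # * # * # * # .      . O o P p Q q R r S .
 13    . . . * . . * . . . .      . . . p . . q . . . .
```

**Fig. 1.** Left: rows 3–13 of the board for $(x_1\vee x_2)\wedge(\neg x_1\vee\neg x_3)$, with anchors `#` and other 1-cells `*`. Right: the cover obtained when only $x_1$ is true. Anchors carry capital letters, and every other 1-cell carries the letter of an anchor whose box covers it.

Call a 1-cell an *anchor* if both its coordinates are even. The anchors are the cells of the sets $H_i$ in even columns, together with the cells $(4i+2,4j)$ for $1\le i<q$ and $1\le j\le p$. Let $k$ be their number, and put $g=|P|-k$. This instance is built in $O(pq)$ time. By (1), we have to show that

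$$
P \text{ can be covered by at most } k \text{ boxes}\iff \Phi \text{ is satisfiable.}
$$

A 2 × 2 box contains exactly one cell with two even coordinates. Hence a cover by at most $k$ boxes consists of one box for each anchor and no other box. The box of an anchor is given by two independent choices: seen from the anchor, it *points* left or right, and it points up or down.

*From a cover to an assignment.* Take such a cover and a clause $c_j$. The set $V_j$ meets $2q$ odd rows but has only $2q-1$ anchors, and each box meets just one odd row. So some cell of $V_j$ is covered by the box of an anchor outside $V_j$, that is, outside column $4j$.

This box meets only one even column, so it misses column $4j$. The cell is therefore some $z_{ij}$ with $s_{ij}\neq0$. The only anchor outside column $4j$ that fits in a box with $z_{ij}$ is $(4i,4j+2s_{ij})$. Thus

$$
\text{the box of } (4i,\,4j+2s_{ij}) \text{ points towards column } 4j. \tag{2}
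$$

For each clause $c_j$, fix such an $i$ and *select* the literal of $x_i$ in $c_j$.

Suppose that $x_i$ is selected in $c_j$ and $\neg x_i$ is selected in $c_{j'}$. Positive clauses come first, so $j<j'$ and $4j+2\le 4j'-2$. By (2), the box of $(4i,4j+2)$ points left and the box of $(4i,4j'-2)$ points right. Hence $H_i$ has two consecutive anchors whose boxes point away from each other. The 1-cell between them is uncovered, a contradiction. So all selected literals can be made true at once, and $\Phi$ is satisfiable.

*From an assignment to a cover.* Take a satisfying assignment. For each clause $c_j$, choose an index $i_j$ such that $c_j$ contains a true literal of $x_{i_j}$. Give each anchor a box by the following rules.

- The boxes of the anchors in $H_i$ point left if $x_i$ is true, and right if $x_i$ is false.
- The box of $(4i+2,4j)$ points left if $s_{ij}=-1$, and right otherwise. It thus meets the column of $z_{ij}$.
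- The boxes of the anchors $(a,4j)$ with $a\le 4i_j$ point up. All other boxes point down.

Every non-anchor cell of $H_i$ lies between two anchors whose boxes point to the same side, so it is covered. It remains to consider a cell $z$ of $V_j$ in an odd row $a$.

1. If $a<4i_j$, the box of $(a+1,4j)$ points up and covers $z$.
2. If $z=z_{ij}$ and $c_j$ contains a true literal of $x_i$, the box of $(4i,4j+2s_{ij})$ points down and towards column $4j$. It covers $z$.
3. Otherwise $a>4i_j+1$, since the cell in row $4i_j+1$ falls under case 2. So the box of $(a-1,4j)$ points down, and it covers $z$ if $z$ is in column $4j$. If $z$ is not in that column, then $z=z_{ij}$ and $c_j$ contains a false literal of $x_i$. The anchor $(a-1,4j)$ is then in $H_i$, and by the first rule its box meets column $4j+s_{ij}$. Again it covers $z$.

Hence the $k$ boxes cover $P$. □

**Proof of (ii).** We stretch the $m\times n$ board constructed in (i). For an integer $d\ge2$, put $f_d(a)=\lfloor da/2\rfloor$. This function is strictly increasing on the integers and satisfies $f_d(a+2)=f_d(a)+d$. Therefore

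$$
|a-a'|<2\iff |f_d(a)-f_d(a')|<d. \tag{3}
$$

Take the 0–1 board of size $hm\times wn$ whose set of 1-cells is

$$
P'=\{(f_h(a),f_w(b)):(a,b)\in P\}.
$$

A set of cells fits in an $h\times w$ box exactly when its row indices differ pairwise by less than $h$ and its column indices by less than $w$. By (3), a subset of $P$ fits in a 2 × 2 box if and only if its image fits in an $h\times w$ box. Thus $\tau_{h,w}(P')=\tau_{2,2}(P)$. Since $|P'|=|P|$, the two boards have the same maximum profit by (1), and we keep the same threshold $g$. □

**Proof of (iii).** Every instance of $\mathrm{BBP}(h,w)$ is an instance of $\mathrm{ABP}(h,w)$ with the same answer, so hardness follows from (ii). □

## 3. Conclusions

All cases of the theorem of Abraham et al. (2023) follow from one explicit board, whose size is quadratic in that of the formula, as in the original proof. A count along each clause column selects a literal, and the variable rows keep the selected literals consistent. Negative gains are not used.

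For gains in $\{0,1\}$, the condition $h,w\ge2$ cannot be weakened unless P = NP. If $h=1$, the rows are independent, and a minimum cover of a row is found by repeatedly covering its leftmost uncovered 1-cell with a box placed as far right as possible. By (1), this gives the maximum profit. The case $w=1$ is symmetric.
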